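\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Eav}{E_{\mathrm{av}}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf ADMM with inexact averaging on directed graphs:\\ sharp rates and the price of asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ADMM for consensus optimization over a directed graph, with the global average replaced by $B$ applications of a weight-balanced matrix $W$. The local subproblems are solved either exactly or by one gradient step. Available guarantees need a small penalty and $B$ of order $\ln\kappa$, where $\kappa$ is the condition number. We ask whether these restrictions are real. For accurate averaging and large $\kappa$, we determine the worst-case linear rate over smooth strongly convex problems, with exact leading constants. The network enters only through the asymmetry $\tau=\frac12\|W^B-(W^B)^T\|$, which creates a window of divergent penalties with safe ones on both sides. With exact local solves, the window opens at $\kappa\sim64/\tau^4$, at the classical optimal penalty, and the best penalty needs $\Theta(\sqrt\kappa+\kappa\tau^2)$ iterations per digit. We deduce the sharp coefficient of $\ln\kappa$ in $B$ for both methods, and show how a different penalty removes the logarithm from the gradient-based one.
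\end{abstract}

\section{INTRODUCTION}

Many tasks in networked control and learning require $n$ agents to
\begin{equation}
\underset{\hat x\in\mathbb R^d}{\text{minimize}}\qquad \sum_{i=1}^n f_i(\hat x),\label{prob}
\end{equation}
where only agent $i$ knows $f_i$. The \emph{Alternating Direction Method of Multipliers} (ADMM) solves (\ref{prob}) by alternating local minimization with a global average, and it converges for every penalty $\rho>0$ \cite{boyd}. If the $f_i$ are $m$-strongly convex with $M$-Lipschitz gradients, the choice $\rho=\sqrt{mM}$ takes $\mathcal O(\sqrt\kappa)$ iterations per digit, where $\kappa:=M/m$ \cite{gb}.

On a directed graph the average is expensive. One approach computes it to increasing accuracy \cite{ks}, or exactly by a finite-time protocol \cite{jc}. Rokade and Kalaimani \cite{rk} instead use a fixed number $B$ of averaging steps, with the balancing weights of \cite{mo}. The method IPD of Yi and Freris \cite{yf} also replaces the local minimization by a gradient step.

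The guarantees of \cite{rk,yf} require $\rho=\mathcal O(m)$ and $B=\Omega(\ln\kappa)$. Yet the experiments in both papers succeed with $B=1$, and those of \cite{rk} do so over a wide range of penalties. This raises the question: \emph{how many averaging steps are really needed, and which property of the network decides it?} We show that the deciding quantity is the distance of $W^B$ from its own transpose.\\
\textbf{Contributions}:
\begin{enumerate}
\item We find the worst-case rate of both methods to leading order, by matching upper and lower bounds (Thm.~1). The lower bounds hold on each given graph, whether or not $W$ is normal.
\item On every graph, $B=1$ suffices for a small penalty that is independent of the network. Conversely, any asymmetry in $W^B$ causes divergence for a window of penalties once $\kappa$ is large (Thm.~2).
\item For exact local solves, we obtain the critical condition number and the best rate over all penalties (Cor.~1).
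\item The necessary and sufficient coefficient of $\ln\kappa$ in $B$, in units set by the graph, is $\frac14$ for exact local solves with arbitrary penalty and $\frac12$ for IPD as tuned in \cite{yf}. With a larger penalty, IPD keeps the rate $1-\Theta(1/\kappa)$ with $B$ independent of $\kappa$ (Cor.~2).
\end{enumerate}

\section{Notation}

The directed graph has $n\ge2$ nodes, out-degrees $d_i$, and adjacency matrix $A$, with $A_{ij}=1$ if $j$ sends to $i$. We set $D:=\operatorname{diag}(d_i)$ and $J:=\one\one^T/n$. The vector $x\in\mathbb R^{nd}$ stacks the local vectors $x_i$, matrices of order $n$ act on it coordinatewise, and $F(x):=\sum_if_i(x_i)$. Norms are Euclidean or spectral. A bar denotes complex conjugation, $x^*$ is the conjugate transpose, and $\ii^2=-1$. The letter $C$ denotes constants that may change from line to line.

\section{The Methods}

Node weights $w_i>0$ define $W:=I-(D-A)\operatorname{diag}(w)$. They are \emph{balanced} if $W\one=\one$. Put $V:=W^B$ and $L:=I-V$. Both methods start from $x^0=y^0=0$, and all agents take part in every iteration. The method of \cite{rk}, which we call ADMM, finds $x^{k+1}$ from
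\begin{equation}
\nabla F(x^{k+1})+y^k+\rho(x^{k+1}-Vx^k)=0.\label{admm}
\end{equation}
IPD \cite{yf} uses
\begin{equation}
x^{k+1}=x^k-\eta\big(\nabla F(x^k)+y^k+\rho Lx^k\big).\label{ipd}
\end{equation}
In both cases the dual step is
\begin{equation}
y^{k+1}=y^k+\rho Lx^{k+1},\label{dual}
\end{equation}
which preserves $\sum_iy_i^k=0$. For IPD we take $\frac18\le\eta M\le1$. This range contains the stepsize of \cite[Cor.~1]{yf}.

We use the following dimensionless parameters, where $\tau:=\frac12\norm{V-V^T}$ is the \emph{asymmetry}:
\begin{center}
\begin{tabular}{c|cccc}
 & $a$ & $b$ & $c$ & $\psi$\\ \hline
ADMM & $m/\rho$ & $\rho/M$ & $\rho/M$ & $\tau^2/4$\\
IPD & $\eta m$ & $\eta\rho$ & $1/(\eta M)$ & $\tau\sqrt{\eta\rho}$
\end{tabular}
\end{center}
In \emph{scaled variables}, $F$ and $y$ are multiplied by $1/\rho$ for ADMM and by $\eta$ for IPD. The curvature of $F$ then lies in $[a,1/c]$. If $x^k$, $y^k$ and $g^k:=\nabla F(x^k)$ are proportional to $\zeta^k$, eliminating $y$ gives $g=-Y(\zeta,L)x$. Here, with $s:=1-1/\zeta$,
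\begin{equation}
Y(\zeta,\ell):=\begin{cases}
s(1-\ell)+\ell/s, & \text{ADMM},\\
\zeta-1+b\ell\big(2+\frac1{\zeta-1}\big), & \text{IPD}.
\end{cases}\label{Y}
\end{equation}

\section{Convergence analysis}

We make two assumptions.
\begin{assumption}
The graph is strongly connected, the weights are balanced, and $d_iw_i<1$ for all $i$.
\end{assumption}
\begin{assumption}
Each $f_i$ is $m$-strongly convex with $M$-Lipschitz gradient, where $0<m<M$.
\end{assumption}
Then $W$ is doubly stochastic and $WW^T$ is primitive, so $\delta:=\norm{W-J}<1$. We have
$$\tau\le\sigma:=\norm{V-J}\le\delta^B.$$
Let $\mathcal N:=\{x^*Lx:x\in\mathbb C^n,\ x\perp\one,\ \norm x=1\}$. Each $\ell\in\mathcal N$ satisfies $|\ell-1|\le\sigma$ and $|\im\ell|\le\tau$, and both values $\im\ell=\pm\tau$ occur.

Let $x^\star$ stack the solution of (\ref{prob}), and put $y^\star:=-\nabla F(x^\star)$ and $v^k:=(x^k-x^\star,y^k-y^\star)$. The \emph{worst-case rate} is
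$$\Lambda:=\sup\ \limsup_{k\to\infty}\|v^k\|^{2/k},$$
where the supremum is over all $d$ and all costs satisfying Assumption~2. Thus $\Lambda<1$ gives linear convergence on every problem, and $\Lambda>1$ gives unbounded iterates on some problem.

The next two lemmas, stated in scaled variables, bound $\Lambda$ from above and from below. The first specializes the Zames--Falb multipliers \cite{zf}, in their exponentially weighted form \cite{lrp,blr}, and uses the homotopy argument of \cite{mr}.
\begin{lemma}
Let $r\in(0,1)$, $h>0$ and $0\le\beta<1/h$. Put
$$\omega:=1-\bar\zeta,\qquad N:=\frac{\omega(1+\beta\omega)}{\omega+h},$$
$$q:=a+Y(\zeta,\ell),\qquad S:=q+c|q|^2.$$
Suppose that for $F=\norm x^2/(2c)$ the iteration has spectral radius less than $r$ on the states with $\sum_iy_i=0$. Suppose also that $\re(NS)>0$ for all $|\zeta|=r$ and $\ell\in\mathcal N\cup\{0\}$. Then $\|v^k\|\le Cr^k\|v^0\|$ for every problem and every such initial state.
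\end{lemma}
\begin{lemma}
Let $\zeta\notin\{0,1\}$.
\begin{enumerate}
\item[(i)] Let $H=\operatorname{blkdiag}(H_i)$ have Hermitian $2\times2$ blocks with spectra in $[a,1/c]$. If $H+Y(\zeta,L)$ is singular, then $\Lambda\ge|\zeta|^2$.
\item[(ii)] Such an $H$ exists if some nonzero $x\in(\mathbb C^2)^n$, with $g:=-Y(\zeta,L)x$, makes every number $x_i^*g_i-a\norm{x_i}^2-c\norm{g_i}^2$ real and nonnegative.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix for both lemmas.
\end{proof}

Our main result is expressed through
$$\Gamma(\epsilon):=(1+\epsilon)\min\Big\{2a,\ \frac{2\rho}M,\ a+b-\frac{\psi}{1+\epsilon}\Big\}.$$
\begin{theorem}[Sharp Rate]
For all $\epsilon\in(0,1)$ and $n$ there is $\epsilon_0>0$ such that, for either method, $\sigma,a,b\le\epsilon_0$ implies the following.
\begin{enumerate}
\item[(i)] If $\Gamma(-\epsilon)>0$, then $\Lambda\le1-\Gamma(-\epsilon)$.
\item[(ii)] If $\Gamma(\epsilon)\ge0$, then $\Lambda\ge1-\Gamma(\epsilon)$. If $\Gamma(\epsilon)<0$, then $\Lambda>1$.
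\end{enumerate}
For (i), $\epsilon_0$ can be taken independent of $n$. The bounds in (ii) already hold for quadratic costs with $d=4$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

To leading order, therefore, the divergent penalties are exactly those with
$$\frac m\rho+\frac\rho M<\frac{\tau^2}4\ \ \text{(ADMM)},\qquad m+\rho<\tau\sqrt{\frac\rho\eta}\ \ \text{(IPD)}.$$
These intervals have geometric centers $\sqrt{mM}$ and $m$, respectively. The next theorem does not require accurate averaging.

\begin{theorem}[Every Graph and Every $B\ge1$]
Let $\rho_0:=m$ for ADMM and $\rho_0:=\eta m^2$ for IPD.
\begin{enumerate}
\item[(i)] If $\rho\le\rho_0/5$, then $\Lambda<1$.
\item[(ii)] If $\tau>0$, there is $c_V>0$, depending only on $V$, such that $\Lambda>1$ whenever $\rho_0/c_V\le\rho\le c_VM$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The first corollary shows when ADMM keeps its freedom in $\rho$ and its accelerated rate.
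\begin{corollary}
Consider ADMM with $n$ fixed.
\begin{enumerate}
\item[(i)] Let $\epsilon\in(0,1)$ and let $\sigma$ be small enough in terms of $\epsilon$ and $n$. If $\kappa\tau^4<64(1-\epsilon)^2$, then $\Lambda<1$ for every $\rho>0$. If $\kappa\tau^4>64(1+\epsilon)^2$, then $\Lambda>1$ for $\rho=\sqrt{mM}$.
\item[(ii)] As $\sigma\to0$ and $\kappa\to\infty$,
$$\sup_{\rho>0}\,(1-\Lambda)\sim\sqrt{\frac{\tau^4}{16}+\frac4\kappa}-\frac{\tau^2}4=\Theta\Big(\frac1{\sqrt\kappa+\kappa\tau^2}\Big).$$
\end{enumerate}
\end{corollary}

To count averaging steps, fix $W$, write $\tau_B$ for the asymmetry of $W^B$, and set
$$\delta_s:=\limsup_{B\to\infty}\tau_B^{1/B}\le\delta.$$
\begin{corollary}
If $W$ is invertible and not symmetric, then $\delta_s>0$. Whenever $\delta_s>0$, let $B^\star$ be the least integer such that $\Lambda<1$ for all $B\ge B^\star$. As $\kappa\to\infty$:
\begin{enumerate}
\item[(i)] For ADMM, either with $\rho=\sqrt{mM}$ or simultaneously for all $\rho>0$,
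$$B^\star\sim\frac{\ln\kappa}{4\ln(1/\delta_s)}.$$
\item[(ii)] For IPD with $\eta=\frac4{15(M+m)}$ and $\rho=\frac2{87}\frac{Mm}{M+m}$, as in \cite[Cor.~1]{yf},
$$B^\star\sim\frac{\ln\kappa}{2\ln(1/\delta_s)}.$$
\end{enumerate}
In contrast, there is an absolute constant $\epsilon_1>0$ such that IPD with $\eta=1/M$ and $\rho=\epsilon_1M$ has $\Lambda\le1-1/\kappa$ whenever $\delta^B\le\epsilon_1$ and $\kappa\ge2/\epsilon_1$.
\end{corollary}
\begin{proof}
See Appendix for both corollaries.
\end{proof}

\begin{remark}
In \cite{rk,yf} the weights are balanced online. Balanced weights are a fixed point of that process, so our lower bounds apply to it when it starts from them. The upper bounds also extend to unbalanced starts. In that case $V$ is replaced by column-stochastic matrices $V+\mathcal O(\varpi^k)$ with $\varpi<1$, which still preserve $\sum_iy_i=0$. Our proofs give $\|v^k\|\le Cr^k\|v^0\|$ for the limiting iteration from every such state. By Lipschitz continuity, the online iteration satisfies
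$$\|v^{k+K}\|\le(Cr^K+C_K\varpi^k)\|v^k\|+C_K\varpi^k$$
for every $K$. Its rate is therefore at most $\max\{r^2,\varpi^2\}$.
\end{remark}

\section{Comparison with earlier guarantees}

\textbf{ADMM.} Theorem~1 of \cite{rk} requires $\rho<m/2$ and $B\ge\ln\kappa/\ln(1/\delta)$, and the rate it certifies for the squared error is no better than $1-1/(4\kappa)$. By Cors.~1 and 2, asymptotically one quarter of these steps gives convergence for every penalty, and the rate $1-\Theta(1/\sqrt\kappa)$ for the best one. At $\tau=0$, Thm.~1 agrees to leading order with the tight rate for exact averaging \cite{gb}.

\textbf{IPD.} Corollary~1 of \cite{yf} asks for $B\approx\ln\kappa/(2\ln(1/\delta))$. Our Cor.~2 shows that this is sharp for the penalty used there, once $\delta$ is replaced by $\delta_s$. That penalty is of order $m$, like the center of the divergence window, and a penalty of order $M$ avoids the logarithm.

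\textbf{Related dynamics.} Eliminating $y$ turns IPD into the recursion of EXTRA \cite{extra} with $\widetilde W=I-\eta\rho L$. The analysis in \cite{extra} assumes symmetry, and particular nonsymmetric examples of divergence appear in \cite{ed}. In continuous time, \cite{gc} gives a balanced digraph on which saddle-point dynamics fail, using an eigenvalue far from the real axis, and \cite{gc,kcm} give sufficient conditions on the gains. Thm.~2(ii) applies to arbitrarily small asymmetry.

The semidefinite programs of \cite{svl} bound the rates of a broad class of methods in terms of $\sigma$, and yield a different method that matches gradient descent for small $\sigma$. They cover time-varying graphs, but cannot certify accelerated rates, and the evidence for their tightness is numerical.

\section{An Example}

The mechanism is explicit on the directed ring with equal weights, in the limiting case $m=0$, $M=\infty$. The vector with entries $e_j=e^{2\pi\ii j/n}$ is an eigenvector of $V$, say with eigenvalue $\lambda$. For $\varphi>0$, let $f_j$ be the indicator of the line in $\mathbb C^2$ spanned by $x_j=(1,\varphi e_j)$. This $x$ is a mode of ADMM when $g_j\perp x_j$ for all $j$. By (\ref{Y}), that means
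$$s^2=-\varphi^2\,\frac{1-\lambda}{1+\varphi^2\lambda}.$$
For small $\varphi$ and $\lambda$, the larger root has
$$|\zeta|^2\approx1-\varphi^2+\varphi|\im\lambda|.$$
The term $-\varphi^2$ is the familiar slow contraction between nearly parallel subspaces \cite{bbnpw}. Asymmetry adds a term of first order in $\varphi$, which dominates at small angles. The worst angle gives $1+|\im\lambda|^2/4$, which explains $\psi=\tau^2/4$.

For $n=3$ and $w_i=\frac12$, we have $\tau_B=2^{-B}|\sin(B\pi/3)|$. If $B$ is a large multiple of three, ADMM converges for all $\kappa$ and $\rho$ by Cor.~1. One additional averaging step destroys this property.

\section{Conclusion}

We determined, to leading order, the worst-case rate of ADMM and IPD with inexact averaging on a directed graph. The asymmetry of $W^B$ fixes the divergent penalties, the best rate, and the required number of averaging steps. The constants $\epsilon_0$, $\epsilon_1$ and $c_V$ were not computed, and the lower bounds use balanced weights and $d=4$. We did not treat partial participation or the exact boundary of the window when $\sigma$ is not small.

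\begin{thebibliography}{99}
\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, no.~1, 2011.
\bibitem{gb} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, 2017.
\bibitem{ks} V.~Khatana and M.~V. Salapaka, ``DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs,'' arXiv:2003.13742.
\bibitem{jc} W.~Jiang and T.~Charalambous, ``Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms,'' arXiv:2107.02019.
\bibitem{rk} K.~Rokade and R.~K. Kalaimani, ``Distributed ADMM over directed networks,'' arXiv:2010.10421.
\bibitem{mo} A.~Makhdoumi and A.~Ozdaglar, ``Graph balancing for distributed subgradient methods over directed graphs,'' in \emph{IEEE CDC}, 2015.
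\bibitem{yf} D.~Yi and N.~M. Freris, ``Distributed optimization on directed graphs based on inexact ADMM with partial participation,'' arXiv:2210.17241.
\bibitem{zf} G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, no.~1, 1968.
\bibitem{lrp} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, 2016.
\bibitem{blr} R.~Boczar, L.~Lessard, and B.~Recht, ``Exponential convergence bounds using integral quadratic constraints,'' in \emph{IEEE CDC}, 2015.
\bibitem{mr} A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, 1997.
\bibitem{extra} W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, 2015.
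\bibitem{ed} K.~Yuan, B.~Ying, X.~Zhao, and A.~H. Sayed, ``Exact diffusion for distributed optimization and learning, Part I: Algorithm development,'' arXiv:1702.05122.
\bibitem{gc} B.~Gharesifard and J.~Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~3, 2014.
\bibitem{kcm} S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol.~55, 2015.
\bibitem{svl} A.~Sundararajan, B.~Van~Scoy, and L.~Lessard, ``Analysis and design of first-order distributed optimization algorithms over time-varying graphs,'' arXiv:1907.05448.
\bibitem{bbnpw} H.~H. Bauschke, J.~Y. Bello~Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang, ``The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle,'' \emph{J. Approx. Theory}, vol.~185, 2014.
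\end{thebibliography}

\section*{Appendix}

For upper bounds we translate $x$ and $y$ and subtract an affine function from $F$, so that $x^\star=y^\star=0$, $F(0)=0$ and $\nabla F(0)=0$. This leaves (\ref{admm})--(\ref{dual}) unchanged.

To prove a claim for all sufficiently small parameters, we take an arbitrary sequence of instances along which they tend to zero, and prove the claim along a subsequence. The symbols $o$ and $\mathcal O$ refer to that sequence, with $\epsilon$ fixed.\\

\textbf{\emph{Proof of Lemma~1}}: Put $p:=g-ax$ and $u:=x-cg$, where $g=\nabla F(x)$. The function $G:=F-\frac a2\norm\cdot^2$ is convex with $(1/c-a)$-Lipschitz gradient. Hence $\phi:=(1-ac)G^*-\frac c2\norm\cdot^2$ is convex, where $G^*$ is the convex conjugate. Moreover $u\in\partial\phi(p)$ and $\phi\ge\phi(0)=0$. With $p^k:=0$ for $k<0$, convexity gives, for $j\ge1$,
$$(u^k)^T(p^k-r^{2j}p^{k-j})\ge\phi(p^k)-r^{2j}\phi(p^{k-j}).$$
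After multiplication by $r^{-2k}$, the right-hand side has nonnegative partial sums.

Call a trajectory \emph{summable} if $\sum_kr^{-2k}\|v^k\|^2<\infty$. For such a trajectory, let $\hat x(\zeta):=\sum_kx^k\zeta^{-k}$, and likewise for the other variables. Parseval's identity gives $\int\re[(1-\bar\zeta^j)\hat u^*\hat p]\ge0$, where the integral is the mean over $|\zeta|=r$. Since
$$N=\beta(1-\bar\zeta)+(1-\beta h)\sum_{j\ge1}\frac{h\,(1-\bar\zeta^j)}{(1+h)^{j+1}},$$
we obtain $\re N>0$ and
\begin{equation}
\textstyle\int\re[N\hat u^*\hat p]\ge0.\label{iqc}
\end{equation}

Now let $g=-Y(\zeta,L)x$, where $x\in\mathbb C^n$ is a unit vector parallel or orthogonal to $\one$. With $Q:=aI+Y(\zeta,L)$ and $\ell:=x^*Lx$, we have $x^*Qx=q$ and
$$-u^*p=(1-ac)q+c\norm{Qx}^2.$$
This is $(1-ac)S$ plus a nonnegative real number. The two subspaces are orthogonal and invariant under $Q$. By compactness, there is $c_0>0$ such that $\re[Nu^*p]\le-c_0\norm x^2$ for all $x$ and all $|\zeta|=r$.

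The recursions give $\hat g=-Y\hat x+e$ with $\norm e\le C\|v^0\|$, and $\norm{\hat y}\le C(\norm{\hat x}+\|v^0\|)$. Inserting these in (\ref{iqc}) shows that every summable trajectory satisfies
\begin{equation}
\textstyle\sum_kr^{-2k}\|v^k\|^2\le C\|v^0\|^2,\label{l2}
\end{equation}
with $C$ independent of $F$.

It remains to show that all trajectories are summable. Let $F_\alpha:=(1-\alpha)\norm x^2/(2c)+\alpha F$ for $\alpha\in[0,1]$. The one-step maps fix $0$ and are uniformly Lipschitz. At a state $v$, those for $\alpha$ and $\alpha'$ differ by at most $C|\alpha-\alpha'|\norm v$.

Suppose all trajectories for $\alpha$ are summable, as holds for $\alpha=0$. By (\ref{l2}), there is a uniform $K$ such that each has $r^{-k}\|v^k\|\le\frac14\|v^0\|$ for some $1\le k\le K$. If $|\alpha'-\alpha|$ is below a uniform constant, the same holds for $\alpha'$ with $\frac12$ in place of $\frac14$. Iterating this bound shows summability for $\alpha'$. Finitely many steps reach $\alpha=1$, and (\ref{l2}) gives the claim.$\hfill\blacksquare$\\

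\textbf{\emph{Proof of Lemma~2}}: (i) Denote the given point by $\zeta_0$ and choose $z$ outside the range of $H+Y(\zeta_0,L)$. On $\mathbb C^2\cong\mathbb R^4$, let $f_i(x_i):=\frac12x_i^*H_ix_i-\re z_i^*x_i$. From the zero initial state, for large $|\zeta|$,
$$(H+Y(\zeta,L))\,\hat x(\zeta)=\frac{\zeta^j}{\zeta-1}\,z,$$
where $j=0$ for ADMM and $j=1$ for IPD. If $\limsup\|x^k-x^\star\|^{1/k}<|\zeta_0|$, then $\hat x$ and this identity continue analytically to $\zeta_0$. This contradicts the choice of $z$.

(ii) Put $h_\pm:=(1/c\pm a)/2$ and $e_i:=g_i-h_+x_i$. Then $x_i^*e_i$ is real, and
\begin{multline*}
c\big(\norm{e_i}^2-h_-^2\norm{x_i}^2\big)\\=c\norm{g_i}^2-(1+ac)x_i^*g_i+a\norm{x_i}^2\le0.
\end{multline*}
If $e_i=0$, take $H_i=h_+I$. Otherwise, since $x_i^*e_i$ is real, some Hermitian unitary $U_i$ (a Householder reflection or $I$) maps $x_i/\norm{x_i}$ to $e_i/\norm{e_i}$. Take $H_i=h_+I+U_i\norm{e_i}/\norm{x_i}$. The spectra lie in $[a,1/c]$ and $Hx=g=-Yx$.$\hfill\blacksquare$\\

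\textbf{\emph{Scalar Hessians}}: We record two computations. For $H=aI$, the consensus mode has $\zeta=1/(1+a)$ for ADMM and $\zeta=1-a$ for IPD.

For $H=I/c$, the consensus mode has $\zeta=b/(1+b)$ for ADMM and $\zeta=1-1/c$ for IPD. Triangularizing $L$ on $\one^\perp$, each of its eigenvalues $\ell$ contributes the roots of, respectively,
\begin{align*}
(1+b)(\zeta-1)^2+(1+2b\ell)(\zeta-1)+b\ell&=0,\\
(\zeta-1)^2+(1/c+2b\ell)(\zeta-1)+b\ell&=0.
\end{align*}
As $\sigma,b\to0$, one root is $1-(1+o(1))\rho/M$ and the other has modulus at most $\frac78+o(1)$. The squared spectral radius is thus $1-(2+o(1))\rho/M$. By Lemma~2(i),
\begin{equation}
\Lambda\ge1-2a,\qquad\Lambda\ge1-(2+o(1))\rho/M.\label{scalar}
\end{equation}
The first bound needs no smallness, and the second needs only $\sigma,b\to0$.\\

\textbf{\emph{Proof of Theorem~1(i)}}: Let $\sigma,a,b\to0$. Put $2\gamma:=\Gamma(-\epsilon)>0$ and $r^2:=1-2\gamma$, so that
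\begin{equation}
\begin{gathered}
\gamma\le(1-\epsilon)\min\{a,\rho/M\},\\
a+b-2\gamma\ge\psi+\epsilon(a+b).
\end{gathered}\label{slack}
\end{equation}
The first hypothesis of Lemma~1 holds by the preceding computation. For the second, choose
\begin{align*}
h&=(1-\tfrac\epsilon2)a-\gamma,&\beta&=\tfrac12-\tfrac\epsilon8&&\text{(ADMM)},\\
h&=\tfrac12(a-\gamma),&\beta&=\gamma/(2b)&&\text{(IPD)}.
\end{align*}
In both cases $0<h\le a-\gamma-\epsilon a/2$. For IPD, $\rho/M=cb$ gives $\beta\le(1-\epsilon)c/2$.

Write $t:=|\omega|^2\le4$. On $|\zeta|^2=1-2\gamma$ we have
\begin{equation}
\re\omega=\gamma+t/2,\qquad r^2s=\omega-2\gamma=t-\bar\omega.\label{id}
\end{equation}
From $1/N=h/\omega+(1-\beta h)/(1+\beta\omega)$, we see that $N$ is a positive multiple of $1+(\beta+h'/t)\omega$, where
$$h':=\frac{h|1+\beta\omega|^2}{1-\beta h}=h\big(1+o(1)+\mathcal O(t)\big),\qquad h'\ge h.$$
So we must prove that
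$$\Phi(S):=\re S+(\beta+h'/t)\re(\omega S)>0.$$
In doing so we may rescale $S$ by a positive factor or discard a nonnegative real summand. Let $\zeta$ and $\ell$ vary arbitrarily along the sequence. After passing to a subsequence, one of four cases holds.

$\bullet$ \emph{Case 1: $\ell=0$.} For ADMM, $r^2q=r^2a-\bar\omega+t$. For IPD, $q=a-\bar\omega$ and $|q|^2=a^2-2a\gamma+(1-a)t$. It suffices to consider $S_0=a'-\bar\omega+c't$, where $a'=(1+o(1))a$, and $c'=1$ for ADMM and $c'=c(1-a)$ for IPD. Since $\re(\omega S_0)\ge-t$,
\begin{align}
\Phi(S_0)&\ge a'-\gamma-h'+(c'-\tfrac12-\beta)t\notag\\
&\ge(\tfrac\epsilon8-o(1))(a+t)>0.\label{case1}
\end{align}

In the remaining cases $\ell\in\mathcal N$. For ADMM,
\begin{equation}
S_1:=S/|q|^2=b+(\bar\omega-2\gamma)\bar z,\label{S1}
\end{equation}
where $1/z:=r^2(\ell+as+(1-\ell)s^2)$. Since $|s|=\sqrt t/r$, we have $z=1+o(1)$ and $|\im z|\le(1+o(1))\tau+o(\sqrt t)$. For IPD, $q=a-\bar\omega+b\ell(2-1/\bar\omega)$, and (\ref{id}) gives
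\begin{equation}
q=a-\bar\omega+b\ell\Big(\frac32-\frac\gamma t-\ii\,\frac{\im\omega}t\Big).\label{qipd}
\end{equation}

$\bullet$ \emph{Case 2: $t=\mathcal O(\gamma^2)$.} For IPD, $|\omega|=\mathcal O(b)$, so $q=-(1+o(1))b/\bar\omega$. Together with (\ref{S1}), this shows that for both methods $S$ is a positive multiple of $S_2=\rho/M-\omega+o(\gamma)$. Here $\re\omega=(1+o(1))\gamma$ and $\rho/M-\gamma\ge\epsilon\gamma$. Hence $\re S_2>0$ and
$$\re(\omega S_2)\ge\re\omega\,(\rho/M-\re\omega)-o(\gamma^2)>0.$$

$\bullet$ \emph{Case 3: ADMM, $t/\gamma^2\to\infty$.} By (\ref{slack}), $\tau^2\le4(a+b)$. Then (\ref{S1}) gives $\re(\omega S_1)\ge(1-o(1))t$ and
$$\re S_1\ge b-\gamma+t/2-\tau\sqrt t-o(a+b+t).$$
Therefore
$$\Phi(S_1)\ge b-\gamma+h+(1-\tfrac\epsilon8)t-\tau\sqrt t-o(a+b+t).$$
Now $b-\gamma+h\ge\psi+\frac\epsilon2(a+b)$ and $\psi\le a+b$, while Young's inequality gives $\tau\sqrt t\le(1-\frac\epsilon4)t+(1+\frac\epsilon3)\psi$. Thus $\Phi(S_1)\ge(\frac\epsilon8-o(1))(a+b+t)>0$.

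$\bullet$ \emph{Case 4: IPD, $t/\gamma^2\to\infty$.} If $t$ stays away from zero, then $\Phi(S)$ is within $o(1)$ of its value at $\ell=0$, and (\ref{case1}) applies. So let $t\to0$. Then $\re\omega=o(\sqrt t)$ and $\omega/\bar\omega\to-1$, whence
$$\re(\omega S)\ge\re(\omega q)\ge-t+(1-o(1))b.$$
Put $\chi:=\sqrt{b/t}$ and $Z:=a(1+\chi^2)+b(\chi^2+\chi^{-2})$. From (\ref{qipd}) and $\gamma=\mathcal O(b)$,
\begin{align*}
\re q&\ge a-\gamma-\tfrac b2\chi^{-2}+\tfrac32b-\gamma\chi^2-\psi\chi-o(Z),\\
|q|^2&\ge(\im q)^2\ge b(\chi-\chi^{-1})^2-o(Z).
\end{align*}
The second term of $\Phi(S)$ is at least
$$\tfrac\gamma2(1-\chi^{-2})+\tfrac{a-\gamma}2(\chi^2-1)-o(Z).$$
Adding and regrouping,
\begin{align*}
\Phi(S)\ge{}&\tfrac12(a+b-2\gamma)(1+\chi^2)-\psi\chi\\
&+\big(cb-\tfrac{b+\gamma}2\big)(\chi-\chi^{-1})^2-o(Z).
\end{align*}
Since $c\ge1$ and $\gamma\le(1-\epsilon)cb$, the last coefficient is at least $\epsilon b/2$. Using (\ref{slack}) and $1+\chi^2\ge2\chi$,
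$$\Phi(S)\ge\tfrac\epsilon2\big[(a+b)(1+\chi^2)+b(\chi-\chi^{-1})^2\big]-o(Z).$$
The bracket is at least $Z/2$, so $\Phi(S)>0$.

Lemma~1 now gives $\Lambda\le r^2$. None of these estimates involves $n$.$\hfill\blacksquare$\\

Lemma~2(ii) imposes one condition per agent. The following lemma reduces these to a single condition on their average, using a small perturbation of the consensus direction. This is what makes the lower bounds valid on every graph.

\begin{lemma}
Fix $n$ and let $\nu\downarrow0$. Let $T_0\in\mathbb C$, a linear map $T$ on $\one^\perp\subset\mathbb C^n$, and $a',c'\ge0$ all be $\mathcal O(\nu)$. For $\alpha\in\mathbb C$ and $p\perp\one$, put
\begin{gather*}
\xi:=\alpha\one+Tp,\qquad\pi:=\alpha T_0\one+p,\\
E_i(\alpha,p):=\bar\xi_i\pi_i-a'|\xi_i|^2-c'|\pi_i|^2,
\end{gather*}
and let $\Eav$ be the mean of the $E_i$. Let $e\perp\one$ with $\norm e^2=n$. Suppose that $\im\Eav(1,0)/\nu$ and $\im\Eav(0,e)/\nu$ have nonzero limits, with ratio $-\mu_0<0$. Then eventually there are $p=\mathcal O(\nu)$ and $\mu\to\mu_0$ such that, for all $i$,
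\begin{multline*}
E_i(1,p)+E_i(0,\sqrt\mu\,e)\\=R:=\re\big[\Eav(1,0)+\Eav(0,p)+\mu\Eav(0,e)\big].
\end{multline*}
\end{lemma}
\begin{proof}
By orthogonality, $\Eav(1,p)=\Eav(1,0)+\Eav(0,p)$. On the ball $\{p\perp\one:\norm p\le\sqrt\nu\}$ we have $\Eav(0,p)=\mathcal O(\nu^2)$. Hence
$$\mu(p):=-\im\Eav(1,p)/\im\Eav(0,e)\to\mu_0$$
uniformly on the ball. As vectors, $E(1,p)=p+\mathcal O(\nu)$ and $E(0,e)=\mathcal O(\nu)$. The continuous map
$$p\mapsto p-(I-J)\big[E(1,p)+\mu(p)E(0,e)\big]$$
therefore takes values of size $\mathcal O(\nu)$ in $\one^\perp$, and so maps the ball into itself. By Brouwer's theorem it has a fixed point. There the bracket has equal entries, and their mean is real by the choice of $\mu(p)$.
\end{proof}

In each application below, $(\xi,\pi)$ is a positively rescaled pair $(x,g)$ or $(g,x)$ with $g=-Y(\zeta,L)x$. Moreover, $E_i$ is a positive multiple of $\bar x_ig_i-a|x_i|^2-c|g_i|^2$ or of its conjugate. We use the pairs given by $(1,p)$ and $(0,\sqrt\mu e)$ as the two coordinates in Lemma~2(ii). Thus
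\begin{equation}
R\ge0\quad\Longrightarrow\quad\Lambda\ge|\zeta|^2.\label{imp}
\end{equation}
Choose a unit vector $e_1\perp\one$ with $\im e_1^*Le_1=-\tau$, and let $e_2:=Le_1/\norm{Le_1}$. With inverses taken on $\one^\perp$,
\begin{equation}
z_0:=e_2^*L^{-1}e_2=\overline{e_1^*Le_1}\,/\norm{Le_1}^2\label{z0}
\end{equation}
has $\re z_0>0$ and $\im z_0=\tau/\norm{Le_1}^2$.\\

\textbf{\emph{Proof of Theorem~1(ii)}}: Fix $n$ and let $\sigma,a,b\to0$. If the minimum in $\Gamma(\epsilon)$ is attained by one of its first two entries, (\ref{scalar}) proves the claim. So assume it is attained by the third. Put $2\gamma:=\max\{\Gamma(\epsilon),-(a+b)\}$, so that $|\gamma|\le a+b$. The number
$$R_0:=2\gamma-a-b+\psi$$
is at least $\epsilon(a+b)$ and at least $\psi-2(a+b)$. Hence $R_0\ge\frac\epsilon4(a+b+\psi)$. It suffices to apply (\ref{imp}) at a point with $|\zeta|^2=1-2\gamma$. We take $\re\zeta>0$ and specify $\im\zeta$ below. The identities (\ref{id}) and (\ref{qipd}) hold for either sign of $\gamma$.

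$\bullet$ \emph{ADMM.} If $\psi\le\frac\epsilon2(a+b)$, then $\Gamma(\epsilon)\ge(2+\epsilon)\min\{a,b\}$, and (\ref{scalar}) again suffices. Otherwise $a,b,\gamma$ are $\mathcal O(\tau^2)$. Take $\im\zeta=\nu:=\tau/2$. By (\ref{id}),
$$s=\ii\nu+\nu^2/2-\gamma+\mathcal O(\nu^3).$$
Apply Lemma~3 with $(\xi,\pi)=(x,g)$, $a'=a$, $c'=b$, $e=\sqrt n\,e_2$, $T_0=-s$, and
$$T=-s(L+s^2V)^{-1}=-sL^{-1}+\mathcal O(\nu^3).$$
Up to errors $\mathcal O(\nu^3)$, we have $\Eav(1,0)=-s-a$ and $\Eav(0,e)=-\overline{sz_0}-b$. Since $z_0\to1$, the lemma applies with $\mu_0=1$. Also $\im z_0=(1+o(1))\tau$ and $\Eav(0,p)=\mathcal O(\nu^3)$. Hence
$$R=2\gamma-a-b-\nu^2+\nu\tau+o(\nu^2)=R_0+o(\psi)>0.$$

$\bullet$ \emph{IPD.} The third entry of $\Gamma(\epsilon)$ is at most the second, so $a=\mathcal O(b+\psi)=o(\sqrt b)$. Choose $\nu\to0$ so slowly that $\sigma+\sqrt b+a/\sqrt b=o(\nu^2)$. Take
$$\im\zeta=\theta:=\sqrt{b/(1+\nu^2)}.$$
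Then $\re\omega=\mathcal O(a+b)$ and $\omega=\ii\theta(1+o(\nu^2))$. So $Y(\zeta,L)$ acts as $-\bar\omega=\ii\theta(1+o(1))$ on $\one$, and as $-\ii\theta\nu^2(I+o(1))$ on $\one^\perp$.

Apply Lemma~3 with $(\xi,\pi)=(g/(\theta\nu),x)$, $a'=c\theta\nu$, $c'=a/(\theta\nu)$ and $e=\sqrt n\,e_1$. Here $T_0=\ii\nu(1+o(1))$ and $T=\ii\nu(I+o(1))$, so $\mu_0=1$. We have
$$\theta\nu\re\Eav(1,0)=|T_0|^2(\re\omega-a)-c\theta^2\nu^2=o(a+b).$$
For any nonzero $p\perp\one$, with $\ell=p^*Lp/\norm p^2$,
$$\theta\nu\re\Eav(0,p)=\tfrac1n\norm p^2\big(-\re q+\mathcal O(\nu^4b)\big).$$
Since $t=(1+o(1))b$, (\ref{qipd}) gives
$$-\re q=2\gamma-a-b-\sqrt b\,\im\ell+o(a+b+\psi).$$
Apply this to $e$, for which $\im\ell=-\tau$, and to the vector $p=\mathcal O(\nu)$ of Lemma~3. We obtain $\theta\nu R=R_0+o(a+b+\psi)>0$.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Theorem~2}}: (i) We use unscaled variables. Let $X(y)$ minimize $F(x)+y^Tx$, and let $-\Psi(y)$ be the minimum. Then $\Psi$ is convex, $0\le\Psi(y)\le\norm y^2/(2m)$, $\nabla\Psi=-X$, and $X$ is $1/m$-Lipschitz.

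Put $\Delta^k:=\rho Lx^k$ and $e^k:=\|x^k-X(y^k)\|$. Let $\alpha:=m/(m+\rho)$ for ADMM and $\alpha:=\eta m$ for IPD. The hypothesis gives $\rho<\alpha m/4$. Contractivity of the proximal or gradient step yields
$$\|x^{k+1}-X(y^k)\|\le(1-\alpha)e^k+\tfrac\alpha m\|\Delta^k\|.$$
Since $y^{k+1}-y^k=\Delta^{k+1}$, it follows that
$$e^{k+1}\le(1-\alpha)e^k+(\|\Delta^k\|+\|\Delta^{k+1}\|)/m.$$
In the $\ell_2$ norm over $1\le k\le K$, this gives $\norm e_2\le\frac2{\alpha m}\norm\Delta_2+C\|v^0\|$.

Next, $\norm V\le1$ implies $x^TLx\ge\frac12\norm{Lx}^2$. By convexity,
\begin{align*}
\Psi(y^k)-\Psi(y^{k-1})&\le-X(y^k)^T\Delta^k\\
&\le-\tfrac1{2\rho}\|\Delta^k\|^2+e^k\|\Delta^k\|.
\end{align*}
Sum over $k$ and use $\frac1{2\rho}>\frac2{\alpha m}$. This gives $\norm\Delta_2+\norm e_2\le C\|v^0\|$, uniformly in $K$.

Because $\sum_iy_i^k=0$, cocoercivity of $\nabla F$ gives
$$\frac{\|y^k\|^2}M\le-(y^k)^TX(y^k)\le\|y^k\|\Big(e^k+\frac{\|\Delta^k\|}{\rho(1-\sigma)}\Big).$$
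Also $\|x^k\|\le e^k+\|y^k\|/m$. Hence $\sum_{j\ge k}\|v^j\|^2\le C\|v^k\|^2$ for $k=0$, and by time invariance for all $k$, with $C$ independent of $F$. These tail sums contract by the factor $1-1/C$ at each step, so $\Lambda<1$.

(ii) Fix $V$ and let $\rho_0/\rho\to0$ and $\rho/M\to0$. Put $\vartheta:=1$ for ADMM and $\vartheta:=\sqrt b$ for IPD. Then $a':=a/\vartheta$ and $c':=c\vartheta$ tend to zero. Choose $\nu\to0$ with $a'+c'=o(\nu)$, and let $\zeta:=1+\ii\nu\vartheta$, so that $|\zeta|>1$.

For $(\xi,\pi)=(x,g/\vartheta)$, (\ref{Y}) gives, for both methods,
$$T_0=-\ii\nu(1+o(1)),\qquad T=-\ii\nu(L^{-1}+o(1)).$$
With $e=\sqrt n\,e_2$, we get $\Eav(1,0)=-\ii\nu+o(\nu)$ and $\Eav(0,e)=\ii\nu\bar z_0+o(\nu)$. Lemma~3 applies with $\mu_0=1/\re z_0$, and by (\ref{z0}),
$$R=\nu\big(\im z_0/\re z_0+o(1)\big)>0.$$
Now (\ref{imp}) gives $\Lambda>1$.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Corollary~1}}: (i) We have $ab=1/\kappa$, so $a+b\ge2/\sqrt\kappa$, with equality at $\rho=\sqrt{mM}$. If $\kappa\tau^4<64(1-\epsilon)^2$, then $\Gamma(-\epsilon)>0$. This proves convergence when $a,b\le\epsilon_0$. Otherwise, decrease $m$ or increase $M$ so as to replace $a,b$ by $\min\{a,\epsilon_0\}$ and $\min\{b,\epsilon_0\}$. This enlarges the class of problems and leaves $(1-\epsilon)(a+b)\ge(1-\epsilon)\epsilon_0>\psi$ for small $\sigma$, so Thm.~1(i) applies again.

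If $\kappa\tau^4>64(1+\epsilon)^2$ and $\rho=\sqrt{mM}$, then $a=b<\sigma^2/8$ and $\Gamma(\epsilon)<0$. Thm.~1(ii) gives $\Lambda>1$.

(ii) Subject to $ab=1/\kappa$, the maximum of $\min\{2a,2b,a+b-\psi\}$ is attained at $|a-b|=\psi$ and equals
$$G(\psi):=\sqrt{\psi^2+4/\kappa}-\psi=\frac{4/\kappa}{\psi+\sqrt{\psi^2+4/\kappa}}.$$
Hence the maximum of $\Gamma(\pm\epsilon)$ is $(1\pm\epsilon)G(\psi/(1\pm\epsilon))$. It lies between $(1-\epsilon)^2G(\psi)$ and $(1+\epsilon)^2G(\psi)$, and is attained with $a,b\to0$.

Thm.~1 covers all penalties with $a,b\le\epsilon_0$. For the others, $\min\{a,b\}<1/(\epsilon_0\kappa)$, so (\ref{scalar}) gives $1-\Lambda\le C/\kappa=o(G(\psi))$. Letting $\epsilon\to0$ completes the proof.$\hfill\blacksquare$\\

\textbf{\emph{Proof of Corollary~2}}: By the Cayley--Hamilton theorem, the matrices $W^B-(W^B)^T$ satisfy a linear recurrence of order $n$. The Jordan form of its companion matrix shows that
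\begin{equation}
\big(\max_{0\le j<n}\tau_{B+j}\big)^{1/B}\to\delta_s,\label{gaps}
\end{equation}
and that $\delta_s=0$ only if $W^B$ is symmetric for all large $B$. In that case an invertible $W=W^{B+1}(W^B)^{-1}$ is a product of commuting symmetric matrices, and so is symmetric.

For large $B$ and $\kappa$, we have $\Lambda<1$ if $\kappa\tau_B^j$ is below one positive constant, and $\Lambda>1$ if it is above another. In case (i) this holds with $j=4$, by Cor.~1. In case (ii) it holds with $j=2$, by Thm.~1, because $a$ and $b$ are $\Theta(1/\kappa)$.

Put $B_0:=\ln\kappa/(j\ln(1/\delta_s))$. Then $\kappa\tau_B^j\to0$ uniformly over $B\ge(1+\epsilon)B_0$. By (\ref{gaps}), $\kappa\tau_B^j\to\infty$ for some $B$ among the first $n$ integers above $(1-\epsilon)B_0$. Hence $B^\star\sim B_0$.

Finally, take $\epsilon_0$ from Thm.~1(i) with $\epsilon=\frac12$, and let $\epsilon_1:=\min\{\epsilon_0,\frac1{16}\}$. The stated parameters give $b=\rho/M=\epsilon_1$, $a=1/\kappa\le\epsilon_1/2$, and $\psi\le\epsilon_1^{3/2}\le(b-a)/2$. Therefore $\Gamma(-\frac12)=a=1/\kappa$.$\hfill\blacksquare$

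\end{document}
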